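# A SHORT PROOF OF THE SECOND-ORDER CONDITIONS FOR BOREL MEASURE CONTROLS OF THE TWO-DIMENSIONAL STATIONARY BOUSSINESQ SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Peralta's second-order sufficient optimality condition for measure controls of the stationary Boussinesq system in a bounded planar $C^2$-domain. At a stationary control with a regular state, coercivity of the second derivative on an extended critical cone implies local quadratic growth of the cost in the $L^2$-distance of the states. The proof uses an exact formula for the increment of the cost and Hölder's inequality, and it linearizes at one point only. It covers all integrability exponents $p,q\in(4/3,2)$, without the earlier restriction $q\le p$. The same formula gives the first-order and second-order necessary conditions at regular local solutions.

**Mathematics Subject Classification.** 49J20, 49K20.

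*Keywords and phrases:* Boussinesq system, Borel measures, optimality conditions, increment formula, quadratic growth.

## 1. Introduction

Penalizing the total variation of a control promotes small supports, but it leaves the cost without any coercive quadratic term in the control. Sufficient optimality conditions are therefore expressed through the linearized state. Casas and Kunisch developed such conditions for semilinear elliptic equations [1] and for the planar stationary Navier–Stokes equations [2]. Peralta [10] carried their analysis over to heat-conducting fluids. The purpose of this paper is to simplify the proof of his main result, Theorem 4.7 of [10].

The problem is to minimize

$$
J(\boldsymbol u,\theta,\boldsymbol\mu,\vartheta)=\frac12\int_\Omega\big(|\boldsymbol u-\boldsymbol u_d|^2+|\theta-\theta_d|^2\big)\,\mathrm dx+\alpha\|\boldsymbol\mu\|_{\boldsymbol M(\omega_{\rm f})}+\beta\|\vartheta\|_{M(\omega_{\rm t})}
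\tag{1.1}
$$

over measures $\boldsymbol\mu,\vartheta$ and velocities and temperatures $\boldsymbol u,\theta$ related by

$$
\begin{cases}
-\nu\Delta\boldsymbol u+(\boldsymbol u\cdot\nabla)\boldsymbol u+\nabla P=\theta\boldsymbol g+\boldsymbol f_d+\chi_{\omega_{\rm f}}\boldsymbol\mu&\text{in }\Omega,\\
\operatorname{div}\boldsymbol u=0&\text{in }\Omega,\\
-\kappa\Delta\theta+\boldsymbol u\cdot\nabla\theta=h_d+\chi_{\omega_{\rm t}}\vartheta&\text{in }\Omega,\\
\boldsymbol u=0,\quad\theta=0&\text{on }\Gamma.
\end{cases}
\tag{1.2}
$$

Throughout, $\Omega\subset\mathbb R^2$ is a bounded domain with $C^2$-boundary $\Gamma$, the sets $\omega_{\rm f},\omega_{\rm t}$ are relatively closed in $\Omega$ and possibly empty, $\nu,\kappa>0$ and $\alpha,\beta\ge0$. We fix $p,q\in(4/3,2)$ and data

$$
\boldsymbol g\in\boldsymbol L^\infty(\Omega),\quad \boldsymbol u_d\in\boldsymbol L^2(\Omega),\quad\theta_d\in L^2(\Omega),\quad\boldsymbol f_d\in\boldsymbol W^{-1,p}(\Omega),\quad h_d\in W^{-1,q}(\Omega).
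$$

Boldface indicates two components. The space $M(\omega)$ of finite signed Borel measures on $\omega$ carries the total variation norm. It is the dual of the space of continuous functions on $\bar\omega$ that vanish on $\bar\omega\cap\Gamma$. The norm of $\boldsymbol M(\omega)$ is the sum of the norms of the components.

The proof in [10], modelled on [2], applies Taylor's theorem to the reduced cost. This produces a second derivative at an intermediate control, which has to be compared with the one at the reference control. Five lemmas on the linearized states, adjoint states and second derivatives prepare the argument ([10], Lems. 4.2–4.6), and the restriction $q\le p$ enters there. A similar comparison of second derivatives is used for bang-bang controls in [4]. For conditions in terms of the Lagrangian for a time-dependent system see [11], and for no-gap conditions of a different kind in measure spaces see [14].

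Two observations shorten the proof. First, the cost and the state equation are quadratic in the state. The increment of the cost is therefore *exactly* a convex function of the control plus one fixed quadratic form in the increment of the state (Lem. 3.2). No intermediate control occurs. Second, the linearized convection terms map $L^4$ into $H^{-1}$. The invertibility of the linearization then passes from $H^1$ to rougher spaces in a few lines (Lem. 2.4), which replaces the duality argument of Lemmas 2.14, 2.15 and Theorem 2.16 in [10]. The main theorem (Thm. 4.2) follows from these two lemmas and Hölder's inequality. The only PDE theory we quote concerns the linear Stokes and Poisson problems.

Several ingredients are due to others. Increment formulas for steady flows go back to Málek and Roubíček [9] and, for buoyancy-driven flows, to Roubíček [12]. See also the Lagrangian approach of Tröltzsch and Wachsmuth [13]. Regular points, the extended cone and the distinction between critical and noncritical directions come from [2, 10], and estimate (4.4) below is a variant of (4.9) in [10]. Neighborhoods defined through the states are used, for instance, in [3]. What we add is the combination of the increment formula with an $L^4$–$L^2$ estimate, which makes all stability estimates for the derivatives unnecessary.

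Section 2 treats the state equation and its linearization. Section 3 contains the existence of optimal controls, the increment formula and the first-order condition. The second-order conditions are proved in Section 4. The existence results (Sect. 2.2 and Thm. 3.1) are included for completeness and are not used for the main theorem. We do not revisit the very weak solutions for rougher data, the large-viscosity criterion for regularity, or the numerical method of [10].

## 2. Analysis of the state system

### 2.1. Preliminaries

We regard $y=(\boldsymbol u,\theta)$, $z=(\boldsymbol v,\eta)$ and $\phi=(\boldsymbol\varphi,\zeta)$ as $\mathbb R^3$-valued functions. We write $L^r=L^r(\Omega)^3$, with norm $\|\cdot\|_r$, and $(\cdot,\cdot)$ for the inner product of $L^2$. Primes on exponents denote conjugates. Let $\boldsymbol V^r$ be the space of divergence-free fields in $\boldsymbol W_0^{1,r}(\Omega)$, and set

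$$
Y_{r,s}=\boldsymbol V^r\times W_0^{1,s}(\Omega),\qquad Z_{r,s}=(Y_{r',s'})^*.
$$

We abbreviate $Y_r=Y_{r,r}$, $Z_r=Z_{r,r}$, $Y=Y_{p,q}$ and $Z=Z_{p,q}$. Smooth compactly supported elements are dense in $Y_{r,s}$ ([5], Chap. III). For $r,s\in[4/3,2]$ we have the continuous embeddings

$$
Y_2\subset Y_{r,s}\subset Y_{4/3}\subset L^4,\qquad Z_2\subset Z_{r,s}\subset Z_{4/3},
$$

and $Y\subset L^4$ is compact.

Controls are written $m=(\boldsymbol\mu,\vartheta)\in\mathcal M:=\boldsymbol M(\omega_{\rm f})\times M(\omega_{\rm t})$. Since $p',q'>2$, the space $Y_{p',q'}$ embeds compactly into $C(\bar\Omega)^3$. Thus each $m$ defines by integration an element of $Z$, again denoted by $m$, and weak\* convergent sequences in $\mathcal M$ converge in the norm of $Z$. Moreover,

$$
\|m\|_Z\le c\big(\|\boldsymbol\mu\|_{\boldsymbol W^{-1,p}(\Omega)}+\|\vartheta\|_{W^{-1,q}(\Omega)}\big).
\tag{2.1}
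$$

Define a linear operator $L$ and a bilinear operator $B$ by

$$
\begin{aligned}
\langle Ly,\phi\rangle&=\int_\Omega\big(\nu\nabla\boldsymbol u:\nabla\boldsymbol\varphi+\kappa\nabla\theta\cdot\nabla\zeta-\theta\boldsymbol g\cdot\boldsymbol\varphi\big)\,\mathrm dx,\\
\langle B(y,z),\phi\rangle&=-\int_\Omega\big((\boldsymbol u\cdot\nabla)\boldsymbol\varphi\cdot\boldsymbol v+\eta\,\boldsymbol u\cdot\nabla\zeta\big)\,\mathrm dx.
\end{aligned}
$$

Hölder's inequality with the exponents $4,4,2$ gives, for $y,z\in L^4$,

$$
\|B(y,z)\|_{Z_2}\le c\|y\|_4\|z\|_4,
\tag{2.2}
$$

$$
\|B(y,z)\|_{Z_{4/3}}+\|B(z,y)\|_{Z_{4/3}}\le c\|y\|_4\|z\|_2.
\tag{2.3}
$$

We use the following classical linear theory.

**Theorem 2.1** ([5], Chaps. III and IV; [7], Thms. 4, 7 and 9)**.** *Let $1<r<\infty$.*

*(i) The maps $(\boldsymbol u,P)\mapsto-\nu\Delta\boldsymbol u+\nabla P$ from $\boldsymbol V^r\times(L^r(\Omega)/\mathbb R)$ to $\boldsymbol W^{-1,r}(\Omega)$ and $\theta\mapsto-\kappa\Delta\theta$ from $W_0^{1,r}(\Omega)$ to $W^{-1,r}(\Omega)$ are isomorphisms.*

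*(ii) The gradient is an isomorphism from $L^r(\Omega)/\mathbb R$ onto the annihilator of $\boldsymbol V^{r'}$ in $\boldsymbol W^{-1,r}(\Omega)$.*

Solving first for the temperature and then for the velocity, we see that

$$
L:Y_{r,s}\to Z_{r,s}\quad\text{is an isomorphism for all } r,s\in[4/3,2].
$$

The inverses are restrictions of the one on $Z_{4/3}$, so the notation $L^{-1}$ is unambiguous. By (ii), the pressure can be eliminated from (1.2) and recovered continuously. With $f=(\boldsymbol f_d,h_d)\in Z$, the weak form of (1.2) becomes

$$
Ly+B(y,y)=f+m\quad\text{in }Z.
\tag{2.4}
$$

A pair $(y,m)\in Y\times\mathcal M$ satisfying (2.4) is called *feasible*.

### 2.2. Existence of states

As in [7, 8, 10], we separate a small rough part from a part of finite energy. Here it is enough to do so for the linear problem.

**Lemma 2.2.** *Let $\mathcal K\subset Z$ be relatively compact. The set of all $y\in Y$ such that $Ly+\lambda B(y,y)\in\mathcal K$ for some $\lambda\in[0,1]$ is bounded in $Y$.*

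*Proof.* Let $\epsilon>0$. The constants $c$ below do not depend on $\epsilon$. Since $L^{-1}\mathcal K$ is relatively compact in $Y$ and $Y_2$ is dense in $Y$, there is $C_\epsilon$ such that every $k\in\mathcal K$ admits a splitting

$$
L^{-1}k=a+b,\qquad\|a\|_4\le\epsilon,\qquad\|b\|_{Y_2}\le C_\epsilon.
$$

Suppose that $Ly+\lambda B(y,y)=k$. By (2.2), $z=(\boldsymbol v,\eta):=y-a=b-\lambda L^{-1}B(y,y)$ lies in $Y_2$, and

$$
Lz+\lambda B(y,z)=Lb-\lambda B(y,a)=:\ell,\qquad\|\ell\|_{Z_2}\le c(C_\epsilon+\epsilon\|y\|_4).
$$

Because $\operatorname{div}\boldsymbol u=0$, the functional $B(y,z)$ vanishes at $(0,\eta)$ and at $(\boldsymbol v,0)$. Testing with these two functions, in this order, gives $\|z\|_{Y_2}\le c\|\ell\|_{Z_2}$. Hence $\|y\|_4\le\epsilon+c(C_\epsilon+\epsilon\|y\|_4)$. Fixing $\epsilon$ with $c\epsilon\le1/2$ bounds $y$ in $L^4$. The identity $y=L^{-1}(k-\lambda B(y,y))$ then bounds it in $Y$. □

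**Theorem 2.3.** *For every $m\in\mathcal M$, equation (2.4) has a solution $y\in Y$.*

*Proof.* The map $Ty=L^{-1}(f+m-B(y,y))$ is continuous on $L^4$ and sends bounded sets to bounded subsets of $Y$, so it is compact. By Lemma 2.2 with $\mathcal K=\{\lambda(f+m):0\le\lambda\le1\}$, the solutions of $y=\lambda Ty$, $0\le\lambda\le1$, form a bounded set. The Leray–Schauder theorem ([6], Thm. 11.3) provides a fixed point. □

### 2.3. Linearization at regular points

Given a feasible pair $(\bar y,\bar m)$, put

$$
Kz=B(\bar y,z)+B(z,\bar y),\qquad A=L+K.
$$

The pair is called *regular* if $A:Y_2\to Z_2$ is an isomorphism. By Theorem 2.1(ii), this is the notion used in [10].

**Lemma 2.4.** *At a regular pair, $A:Y_{r,s}\to Z_{r,s}$ is an isomorphism for all $r,s\in[4/3,2]$.*

*Proof.* By (2.2), $K:L^4\to Z_2$ is bounded, and hence so is $A:Y_{r,s}\to Z_{r,s}$. Given $k\in Z_{r,s}$, let $a=L^{-1}k$ and let $b\in Y_2$ solve $Ab=-Ka$. Then $A(a+b)=k$, so $A$ is surjective. If $Az=0$, then $z=-L^{-1}Kz\in Y_2$, and regularity gives $z=0$. □

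The map $y\mapsto Ly+B(y,y)$ is a continuous polynomial from $Y$ to $Z$ with derivative $A$ at $\bar y$. At a regular pair it therefore has a smooth local inverse $G$. For some $\varepsilon_0>0$ this defines the local control-to-state map

$$
S(m)=G(f+m),\qquad m\in\mathcal U:=\{m\in\mathcal M:\|m-\bar m\|_Z<\varepsilon_0\}.
$$

We have $S(m)\to\bar y$ in $Y$ as $\|m-\bar m\|_Z\to0$, and

$$
S'(\bar m)\xi=A^{-1}\xi=:z_\xi=(\boldsymbol v_\xi,\eta_\xi),\qquad\xi\in\mathcal M.
$$

By local uniqueness, $S$ agrees with the solution map of [10], pressure omitted, whenever $m-\bar m$ is small in $\boldsymbol W^{-1,p}(\Omega)\times W^{-1,q}(\Omega)$.

## 3. Analysis of the control problem

Write $J(y,m)=\frac12\|y-y_d\|_2^2+R(m)$, where $y_d=(\boldsymbol u_d,\theta_d)$ and $R$ is the sum of the two measure terms in (1.1).

**Theorem 3.1.** *Assume that $\alpha>0$ if $\omega_{\rm f}\ne\emptyset$ and that $\beta>0$ if $\omega_{\rm t}\neq\emptyset$. Then every sequence of feasible pairs with bounded cost has a subsequence that converges to a feasible pair, strongly in $L^4$ and weakly\* in $\mathcal M$. In particular, (1.1)–(1.2) has a solution.*

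*Proof.* The controls are bounded, so along a subsequence $m_n\overset{*}{\rightharpoonup}m$ in $\mathcal M$ and $m_n\to m$ in $Z$. By Lemma 2.2, the states are bounded in $Y$. Along a further subsequence they converge weakly in $Y$ and strongly in $L^4$, and (2.2) lets us pass to the limit in (2.4). Feasible pairs exist by Theorem 2.3, and $R$ is weak\* lower semicontinuous. Hence the limit of a minimizing sequence is a solution. □

From now on, $(\bar y,\bar m)$ is a regular feasible pair. By Lemma 2.4, the functional $k\mapsto(\bar y-y_d,A^{-1}k)$ is bounded on $Z_{4/3}=Y_4^*$. As $Y_4$ is reflexive, there is a unique $\bar\phi=(\bar{\boldsymbol\varphi},\bar\zeta)\in Y_4$ such that

$$
\langle Az,\bar\phi\rangle=(\bar y-y_d,z)\qquad\forall z\in Y_{4/3}.
\tag{3.1}
$$

This is the weak form of the adjoint system

$$
\begin{cases}
-\nu\Delta\bar{\boldsymbol\varphi}-(\bar{\boldsymbol u}\cdot\nabla)\bar{\boldsymbol\varphi}+(\nabla\bar{\boldsymbol u})^T\bar{\boldsymbol\varphi}+\nabla\bar\pi=\bar\theta\nabla\bar\zeta+\bar{\boldsymbol u}-\boldsymbol u_d,\\
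-\kappa\Delta\bar\zeta-\bar{\boldsymbol u}\cdot\nabla\bar\zeta=\boldsymbol g\cdot\bar{\boldsymbol\varphi}+\bar\theta-\theta_d.
\end{cases}
$$

Since $A:Y\to Z$ is onto, the system has no other solution in the larger space $Y_{p',q'}$. Thus $\bar\phi$ is the adjoint state of [10].

We introduce a convex function on $\mathcal M$ and a symmetric bilinear form on $L^4$ by

$$
D(m)=\langle m,\bar\phi\rangle+R(m),\qquad Q(a,b)=(a,b)-\langle B(a,b)+B(b,a),\bar\phi\rangle,
$$

and write $Q(a)=Q(a,a)$. From $\bar\phi\in Y_4$ and (2.3) we get

$$
|Q(a,b)|\le c\|a\|_4\|b\|_2.
\tag{3.2}
$$

**Lemma 3.2.** *Let $(y,m)$ be any feasible pair and $w=y-\bar y$. Then*

$$
z_{m-\bar m}-w=A^{-1}B(w,w),
\tag{3.3}
$$

$$
J(y,m)-J(\bar y,\bar m)=D(m)-D(\bar m)+\tfrac12Q(w).
\tag{3.4}
$$

*Proof.* Subtracting the two state equations gives $Aw+B(w,w)=m-\bar m$, which is (3.3). Testing this equation with $\bar\phi$ and using (3.1), we obtain

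$$
(\bar y-y_d,w)=\langle m-\bar m,\bar\phi\rangle-\langle B(w,w),\bar\phi\rangle.
$$

Adding $\frac12\|w\|_2^2+R(m)-R(\bar m)$ to both sides yields (3.4). □

On $\mathcal U$, the reduced cost is $j=j_d+R$, where $j_d(m)=\frac12\|S(m)-y_d\|_2^2$ is smooth. For $\xi\in\mathcal M$ we have $S(\bar m+t\xi)-\bar y=tz_\xi+o(t)$ in $L^4$, so (3.4) gives

$$
j(\bar m+t\xi)-j(\bar m)=D(\bar m+t\xi)-D(\bar m)+\tfrac{t^2}{2}Q(z_\xi)+o(t^2).
\tag{3.5}
$$

From this expansion we read off the one-sided derivative of $j$ and, after cancelling $R$, the second derivative of $j_d$:

$$
j'(\bar m;\xi)=D'(\bar m;\xi),\qquad j_d''(\bar m)\xi^2=Q(z_\xi).
\tag{3.6}
$$

We call $\bar m$ *stationary* if it minimizes $D$ on $\mathcal M$. Equivalently,

$$
-\bar{\boldsymbol\varphi}\in\alpha\,\partial\|\cdot\|_{\boldsymbol M(\omega_{\rm f})}(\bar{\boldsymbol\mu}),\qquad-\bar\zeta\in\beta\,\partial\|\cdot\|_{M(\omega_{\rm t})}(\bar\vartheta),
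$$

which is the first-order condition of [10]. A *local solution* is a feasible pair that minimizes $J$ among the feasible pairs in a neighborhood of it in $Y\times\mathcal M$.

**Theorem 3.3.** *If the regular pair $(\bar y,\bar m)$ is a local solution, then $\bar m$ is stationary.*

*Proof.* By (3.6), $D'(\bar m;\xi)=j'(\bar m;\xi)\ge0$ for all $\xi\in\mathcal M$, and $D$ is convex. □

## 4. Second-order conditions

For $\tau\ge0$, the critical cone of [10] is

$$
\mathcal C_\tau=\big\{\xi\in\mathcal M:\ j'(\bar m;\xi)\le\tau\big(\|\boldsymbol v_\xi\|_{\boldsymbol L^2(\Omega)}+\|\eta_\xi\|_{L^2(\Omega)}\big)\big\}.
$$

For the necessary condition we combine (3.5) with the truncation argument of [1].

**Theorem 4.1.** *If the regular pair $(\bar y,\bar m)$ is a local solution, then $j_d''(\bar m)\xi^2\ge0$ for all $\xi\in\mathcal C_0$.*

*Proof.* We operate on the three components separately. Take the Lebesgue decomposition $\xi=\rho\bar m+\xi^s$, with $\rho_i\in L^1(|\bar m_i|)$ and $\xi_i^s$ singular with respect to $|\bar m_i|$. The total variation is additive on mutually singular measures, so for $t>0$

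$$
D(\bar m+t\xi)=D\big((1+t\rho)\bar m\big)+tD(\xi^s).
\tag{4.1}
$$

The first term on the right is at least $D(\bar m)$ by Theorem 3.3. Hence $D(\xi^s)\le D'(\bar m;\xi)\le0$.

Let $\rho^n=\max\{-n,\min\{\rho,n\}\}$ and $\xi^n=\rho^n\bar m+\xi^s$. For $|t|<1/n$, the function $t\mapsto D((1+t\rho^n)\bar m)$ is affine and minimal at $0$, so it is constant. Identity (4.1) for $\xi^n$ now gives $D(\bar m+t\xi^n)\le D(\bar m)$ for $0<t<1/n$. Local optimality and (3.5) imply $Q(z_{\xi^n})\ge0$. Since $\xi^n\to\xi$ in $\mathcal M$, we conclude that $Q(z_\xi)\ge0$. □

We come to the main theorem. Its last assertion, in the case $q\le p$, is Theorem 4.7 of [10].

**Theorem 4.2.** *Let $p,q\in(4/3,2)$, and let $(\bar y,\bar m)$ be a regular feasible pair with $\bar m$ stationary. Assume that, for some $\tau,\sigma>0$,*

$$
j_d''(\bar m)\xi^2\ge\sigma\big(\|\boldsymbol v_\xi\|_{\boldsymbol L^2(\Omega)}^2+\|\eta_\xi\|_{L^2(\Omega)}^2\big)\qquad\forall\xi\in\mathcal C_\tau.
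\tag{4.2}
$$

*Put $\gamma=\min\{\sigma/16,\tau/4\}$. Then there is $\delta>0$ such that*

$$
J(y,m)\ge J(\bar y,\bar m)+\gamma\|y-\bar y\|_2^2
\tag{4.3}
$$

*for every feasible pair $(y,m)$ with $\|y-\bar y\|_4\le\delta$. In particular, there is $\varepsilon>0$ such that*

$$
j(m)\ge j(\bar m)+\gamma\|S(m)-\bar y\|_2^2
$$

*for all $m=(\boldsymbol\mu,\vartheta)\in\mathcal U$ with $\|\boldsymbol\mu-\bar{\boldsymbol\mu}\|_{\boldsymbol W^{-1,p}(\Omega)}+\|\vartheta-\bar\vartheta\|_{W^{-1,q}(\Omega)}<\varepsilon$.*

*Proof.* By Lemma 2.4, $A^{-1}$ maps $Z_{4/3}$ boundedly into $L^4$. In view of (2.3) and (3.2), we can fix $c\ge1$ such that, for all $a,b\in L^4$,

$$
\|A^{-1}B(a,a)\|_4\le c\|a\|_4\|a\|_2,\qquad|Q(a,b)|\le c\|a\|_4\|b\|_2,\qquad\|a\|_2\le c\|a\|_4.
$$

Set $\delta=\min\{1,\tau,\sigma/12\}/(2c^2)$. Let $(y,m)$ be feasible, write $w=y-\bar y$, $\xi=m-\bar m$ and $z=z_\xi$, and suppose that $\|w\|_4\le\delta$. By (3.3),

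$$
\|z-w\|_4\le c\delta\|w\|_2.
\tag{4.4}
$$

Consequently $\|z-w\|_2\le\frac12\|w\|_2$, so that $\|z\|_2\ge\frac12\|w\|_2$ and $\|z+w\|_2\le3\|w\|_2$. We now bound the right-hand side of (3.4) from below.

If $\xi\in\mathcal C_\tau$, we use $D(m)\ge D(\bar m)$. By (3.6), (4.2) and (4.4),

$$
\tfrac12Q(w)=\tfrac12Q(z)-\tfrac12Q(z-w,z+w)\ge\Big(\frac\sigma8-\frac32c^2\delta\Big)\|w\|_2^2\ge\frac\sigma{16}\|w\|_2^2.
$$

If $\xi\notin\mathcal C_\tau$, convexity and (3.6) give $D(m)-D(\bar m)\ge j'(\bar m;\xi)\ge\tau\|z\|_2$. Since $\|w\|_2\le c\delta\le1$,

$$
D(m)-D(\bar m)+\tfrac12Q(w)\ge\frac{\tau-c\delta}{2}\|w\|_2\ge\frac\tau4\|w\|_2^2.
$$

This proves (4.3). The last assertion follows from (2.1), because $S(m)\to\bar y$ in $Y\subset L^4$ as $\|m-\bar m\|_Z\to0$. □

Inequality (4.3) does not require the controls to be close. When every control that is present is penalized, closeness of the states in $L^2$ is enough.

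**Corollary 4.3.** *Under the assumptions of Theorems 3.1 and 4.2, there is $\delta'>0$ such that (4.3) holds for every feasible pair with $\|y-\bar y\|_2\le\delta'$.*

*Proof.* Otherwise there are feasible pairs $(y_n,m_n)$ that violate (4.3), with $y_n\to\bar y$ in $L^2$. Their costs are bounded. By Theorem 3.1, a subsequence of the states converges in $L^4$, necessarily to $\bar y$. This contradicts Theorem 4.2. □
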